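# A Short Proof of Lattimore's Lower Bound for Regression with Adaptive Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Lattimore (2023), which computes the exact Bayes risk of a continuous time regression problem with one adaptive covariate. A covariance calculation shows that the response is a Brownian motion under both hypotheses. One ordinary differentiation then shows that the weight appearing in the risk grows at the rate of a squared Wiener integral. The proof applies in every dimension, finite or infinite, and uses neither Girsanov's theorem nor Itô's formula.

## 1. Introduction

Covariates $(x_t)_{t\in[0,n]}$ in $\mathbb R^{d+1}$ and real responses $(y_t)_{t\in[0,n]}$ are linked by

$$
\mathrm dy_t=\langle x_t,\theta_\star\rangle\,\mathrm dt+\mathrm dB_t,\qquad y_0=0, \tag{1}
$$

where $B$ is a standard Brownian motion and $\theta_\star$ is drawn from a known prior, independently of $B$. Each covariate may depend on earlier responses. The quantity to be estimated is $\langle v,\theta_\star\rangle$ for a fixed $v\ne\mathbf 0$. An estimator $\mathcal E$ is any real measurable function of the paths $x$ and $y$.

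**Performance measure** Fix $\lambda>0$. The design matrix and the risk are

$$
D_t=\lambda I+\int_0^t x_sx_s^\top\,\mathrm ds,\qquad
\mathfrak R_n(\mathcal E)=\mathbb E\left[\frac{(\mathcal E-\langle v,\theta_\star\rangle)^2}{\|v\|^2_{D_n^{-1}}}\right].
$$

For adaptive covariates, the self-normalised inequality of Abbasi-Yadkori et al. (2011) bounds the risk of ridge regression by a constant multiple of $1+\mathbb E[\lambda\|\theta_\star\|^2+\log\det(D_0^{-1}D_n)]$. The log determinant is unnecessary for deterministic covariates. Lattimore (2023) showed that in general no estimator can avoid it, by constructing an instance whose optimal risk has a closed form. We reprove that formula for the same instance under the same assumptions.

**Motivation and related work** The original proof, which is the only earlier one we know, has two substantial parts.

- To show that two hypotheses are indistinguishable, it obtains the posterior odds from Girsanov's theorem and a Gaussian integral, and then applies Itô's formula to their logarithm. We compute the covariance of $y$ instead, so no likelihood ratio is needed.
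- To evaluate the risk, it splits a Schur complement into two terms and finds the expectation of each. This takes the Gaussian posterior, three auxiliary matrix-valued integrals, an integration by parts and a cancellation among traces. We differentiate the Schur complement before taking expectations. The derivative is a perfect square, and this removes the whole calculation.

The construction, the theorem and the reduction to an expected Schur complement are Lattimore's. The two ideas we bring to the problem are classical. The first is that the innovations of a signal observed in white noise are themselves white (Kailath, 1968). The second is that a residual sum of squares is a sum of squared recursive residuals (Brown et al., 1975), which we apply to the regression of the adaptive covariate on the other covariates. We prove both in the form needed. Our contribution is to observe that in this instance the recursive residual is an explicit Wiener integral of the response, whose variance is the derivative of the answer.

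There are related results in discrete time. Khamaru et al. (2021) use a version of the same construction to prove a minimax lower bound of order $d\log n$. Hu and Simchi-Levi (2026) settle the original question of Vakili et al. (2021) on kernel confidence intervals, in the worst case over kernels. Their design comes from a triangular factorisation of the regularised kernel matrix, which is the matrix form of the innovations idea, and their bound concerns the ridge estimator. Neither result gives the exact risk over all estimators considered here.

**Notation** We write $\|x\|_A^2=\langle x,Ax\rangle$ and

$$
\operatorname{Breg}(A,A')=\log\det(A^{-1}A')+\operatorname{tr}\big((A')^{-1}(A-A')\big).
$$

A dot denotes the almost everywhere derivative of an absolutely continuous function of time. When $d=\infty$, covariates lie in $\ell_2$ and determinants are Fredholm determinants.

## 2. Construction

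We recall the instance of Lattimore (2023). Let $1\le d\le\infty$, let $(b_t)_{t\in[0,n]}$ be a deterministic measurable path in $\mathbb R^d$, and put

$$
H_t=\lambda I+\int_0^t b_sb_s^\top\,\mathrm ds .
$$

The only assumption is that $\operatorname{tr}(H_n-\lambda I)=\int_0^n\|b_t\|^2\,\mathrm dt$ is finite.

Let $\alpha$ be uniform on $\{0,1\}$ and let $\varphi$ have $d$ independent $\mathcal N(0,1/\lambda)$ coordinates, with $\alpha$, $\varphi$ and $B$ independent. Take

$$
\theta_\star=\alpha\cdot(1,\varphi),\qquad v=(1,\mathbf 0),
$$

so that the target $\langle v,\theta_\star\rangle$ is $\alpha$. The covariates are $x_t=(a_t,b_t)$, where

$$
a_t=-\langle b_t,H_t^{-1}S_t\rangle,\qquad S_t=\int_0^t b_s\,(\mathrm dy_s-a_s\,\mathrm ds). \tag{2}
$$

**Theorem 1 (Lattimore, 2023)** *For this instance,*

$$
\inf_{\mathcal E}\mathfrak R_n(\mathcal E)=\frac{\lambda+\operatorname{Breg}(H_0,H_n)}{4},
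$$

*and the infimum is attained by $\mathcal E=1/2$.*

**A one-dimensional example** When $d=1$ and $b_t=1$, the proof will show that $y$ is a Brownian motion independent of $\alpha$ and that

$$
\frac1{\|v\|^2_{D_n^{-1}}}=\lambda+\int_0^n\left(\frac{y_t}{\lambda+t}\right)^2\mathrm dt .
$$

In this case the theorem comes down to $\mathbb E[y_t^2]=t$.

**The infinite-dimensional case** If $d=\infty$, then $\varphi\notin\ell_2$ almost surely. As usual, $\langle h,\varphi\rangle$ for $h\in\ell_2$ means the mean square limit of $\sum_i h_i\varphi_i$. In every dimension these variables are centred, jointly Gaussian and linear in $h$, with

$$
\mathbb E[\langle h,\varphi\rangle\langle h',\varphi\rangle]=\langle h,h'\rangle/\lambda .
$$

Nothing else about $\varphi$ is used, so one proof covers all $d$. Routine matters of existence and integrability are recorded in Appendix A.

## 3. Proof of Theorem 1

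We first find the law of $y$, then identify the best estimator, and finally compute its risk.

Let $k_t=H_t^{-1}b_t$ and $z_t=y_t-\int_0^ta_s\,\mathrm ds$. Equation (2) reads

$$
a_t=-\int_0^t\langle k_t,b_s\rangle\,\mathrm dz_s=\langle k_t,c_t\rangle-r_t, \tag{3}
$$

where

$$
c_t=\int_0^ta_sb_s\,\mathrm ds,\qquad r_t=\int_0^t\langle k_t,b_s\rangle\,\mathrm dy_s .
$$

**Step 1: Law of the response** We claim that $y$ is a standard Brownian motion given either value of $\alpha$. If $\alpha=0$, then $y=B$. For the rest of this step, condition on $\alpha=1$.

Now $\mathrm dz_t=\langle b_t,\varphi\rangle\,\mathrm dt+\mathrm dB_t$. Hence $z$, $a$ and $y$ are linear in $(\varphi,B)$, and $y$ is a continuous centred Gaussian process. Its drift is $g_t=a_t+\langle b_t,\varphi\rangle$. Since $b_t-(H_t-\lambda I)k_t=\lambda k_t$, the first equality in (3) gives

$$
g_t=\lambda\langle k_t,\varphi\rangle-\int_0^t\langle k_t,b_u\rangle\,\mathrm dB_u . \tag{4}
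$$

For any deterministic $f\in L^2[0,t]$, the contributions of $\varphi$ and $B$ to the following covariance cancel:

$$
\mathbb E\left[g_t\int_0^tf_u\,\mathrm dz_u\right]
=\left\langle k_t,\int_0^tf_ub_u\,\mathrm du\right\rangle-\int_0^tf_u\langle k_t,b_u\rangle\,\mathrm du=0 .
$$

For $s\le t$, both $z_s$ and $a_s$ have the form $\int_0^tf_u\,\mathrm dz_u$. As $y_s=z_s+\int_0^sa_u\,\mathrm du$, it follows that

$$
\mathbb E[g_ty_s]=0\qquad\text{whenever } s\le t .
$$

Also, the increments of $B$ after time $u$ are independent of $(g_u,y_u)$. These two facts give, for $s\le t$,

$$
\begin{aligned}
\mathbb E[y_s(y_t-y_s)]&=\int_s^t\mathbb E[y_sg_u]\,\mathrm du+\mathbb E[y_s(B_t-B_s)]=0,\\
\mathbb E[y_t^2-B_t^2]&=2\int_0^t\mathbb E\big[g_u(y_u+B_t-B_u)\big]\,\mathrm du=0 .
\end{aligned}
$$

The second line uses the ordinary fundamental theorem of calculus for $u\mapsto(B_t+\int_0^ug_w\,\mathrm dw)^2$. Therefore $\mathbb E[y_sy_t]=\min(s,t)$, which proves the claim.

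**Step 2: Optimal estimator** By Step 1, $y$ is a Brownian motion independent of $\alpha$. The covariates are determined by $y$. Indeed, $y$ determines $r$, and by (3) the path $c$ is the unique solution of the linear differential equation

$$
\dot c_t=b_t\big(\langle k_t,c_t\rangle-r_t\big),\qquad c_0=\mathbf 0 .
$$

Equation (3) then determines $a$. So $\alpha$ is a fair coin independent of $(x,y)$. Writing $Z_t=1/\|v\|^2_{D_t^{-1}}$ and averaging over $\alpha$, we get for every estimator

$$
\mathfrak R_n(\mathcal E)=\mathbb E\big[Z_n(\mathcal E-\alpha)^2\big]
=\mathbb E\big[Z_n(\mathcal E-\tfrac12)^2\big]+\tfrac14\mathbb E[Z_n].
$$

The optimal risk is thus $\mathbb E[Z_n]/4$, attained by $\mathcal E=1/2$.

**Step 3: Growth of the Schur complement** The design matrix has the block form

$$
D_t=\begin{bmatrix}\lambda+\int_0^ta_s^2\,\mathrm ds&c_t^\top\\ c_t&H_t\end{bmatrix}.
$$

It maps $(1,-H_t^{-1}c_t)$ to a multiple of $v$. Applying $D_t^{-1}$ and taking first coordinates shows that the multiple is $Z_t$, so

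$$
Z_t=\lambda+\int_0^ta_s^2\,\mathrm ds-\langle c_t,H_t^{-1}c_t\rangle . \tag{5}
$$

The standard derivatives of the inverse and the log determinant are

$$
\frac{\mathrm d}{\mathrm dt}H_t^{-1}=-k_tk_t^\top,\qquad
\frac{\mathrm d}{\mathrm dt}\log\det(H_t/\lambda)=\langle k_t,b_t\rangle . \tag{6}
$$

Differentiate (5) using $\dot c_t=a_tb_t$, and then apply (3):

$$
\dot Z_t=a_t^2-2a_t\langle k_t,c_t\rangle+\langle k_t,c_t\rangle^2
=\big(a_t-\langle k_t,c_t\rangle\big)^2=r_t^2 . \tag{7}
$$

Since $r_t$ is the integral of a deterministic function against the Brownian motion $y$,

$$
\mathbb E[r_t^2]=\int_0^t\langle k_t,b_s\rangle^2\,\mathrm ds
=\langle k_t,(H_t-\lambda I)k_t\rangle
=\langle k_t,b_t\rangle-\lambda\|k_t\|^2 .
$$

By (6), this is the derivative of

$$
\operatorname{Breg}(H_0,H_t)=\log\det(H_t/\lambda)+\operatorname{tr}(\lambda H_t^{-1}-I),
$$

which vanishes at $t=0$. As $Z_0=\lambda$, integration gives $\mathbb E[Z_n]=\lambda+\operatorname{Breg}(H_0,H_n)$. With Step 2, this proves the theorem. ∎

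## 4. Ridge regression estimator

The same identities also give Lattimore's lower bound for $\hat\theta_n=D_n^{-1}\int_0^nx_t\,\mathrm dy_t$ at the single parameter $\theta_\star=\mathbf 0$. Let $\mathbb E_0$ denote expectation given $\alpha=0$, and abbreviate $\beta=\operatorname{Breg}(H_0,H_n)$.

**Theorem 2 (Lattimore, 2023, Theorem 3)** *For the instance of Section 2,*

$$
\mathbb E_0\left[\frac{\langle v,\hat\theta_n-\theta_\star\rangle^2}{\|v\|^2_{D_n^{-1}}}\right]\ge\frac{\beta^2}{\lambda+\beta}.
$$

**Proof** Let $m_t=H_t^{-1}c_t$ and $W_t=\int_0^tb_s\,\mathrm dy_s$, so that $r_t=\langle k_t,W_t\rangle$. By (3) and (6), we have $\dot m_t=-r_tk_t$ and $\langle m_t,b_t\rangle=a_t+r_t$. Since $m$ is adapted and absolutely continuous, integration by parts gives

$$
\langle m_n,W_n\rangle=\int_0^n(a_t+r_t)\,\mathrm dy_t-\int_0^nr_t^2\,\mathrm dt .
$$

Step 3 showed that $Z_nD_n^{-1}v=(1,-m_n)$. Hence

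$$
Z_n\langle v,\hat\theta_n\rangle=\int_0^na_t\,\mathrm dy_t-\langle m_n,W_n\rangle
=\int_0^nr_t^2\,\mathrm dt-\int_0^nr_t\,\mathrm dy_t .
$$

Given $\alpha=0$, the first integral on the right has mean $\beta$ by Step 3. The second is therefore a square integrable Itô integral against $y=B$ and has mean zero. By Cauchy–Schwarz,

$$
\beta^2\le\mathbb E_0[Z_n]\,\mathbb E_0\big[Z_n\langle v,\hat\theta_n\rangle^2\big]
=(\lambda+\beta)\,\mathbb E_0\big[Z_n\langle v,\hat\theta_n\rangle^2\big]. \qquad ∎
$$

## 5. Discussion

**Why the Bregman divergence appears** The variable $r_t$ is the prediction at $b_t$ made by ridge regression of $y$ on the deterministic covariates alone. Since $y$ is a Brownian motion, this regression is fitting pure noise. Equation (7) says that $Z_n-\lambda$ is, path by path, its cumulative squared prediction error. The Bregman divergence is therefore the cumulative variance of online ridge regression on the design $(b_t)$.

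**Discrete time** With the analogous discrete rule $a_t=-\langle b_t,H_{t-1}^{-1}S_{t-1}\rangle$, the responses given $\alpha=1$ are still innovations. Their variance is $1+\|b_t\|^2_{H_{t-1}^{-1}}$, compared with $1$ given $\alpha=0$. The exact independence in Step 2 is thus special to continuous time.

## Appendix A. Technical details

These standard facts confirm that the proof needs no continuity of $b$ and no bound on $d$. Throughout, $\|k_t\|\le\|b_t\|/\lambda$.

**Linear equations** Suppose that $F$ is a continuous path and $\int_0^n\|A_t\|\,\mathrm dt<\infty$. On continuous paths with the supremum norm, the $j$th power of the operator $X\mapsto\int_0^\cdot A_sX_s\,\mathrm ds$ has norm at most $(\int_0^n\|A_t\|\,\mathrm dt)^j/j!$. So the equation $X_t=F_t+\int_0^tA_sX_s\,\mathrm ds$ has a unique continuous solution, which depends continuously on $F$.

The choice

$$
A_t=(1-\alpha)b_tk_t^\top,\qquad
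F_t=\alpha\int_0^tb_s\langle b_s,\varphi\rangle\,\mathrm ds+\int_0^tb_s\,\mathrm dB_s
$$

gives existence and uniqueness of $S$ in (1) and (2). The choice $A_t=b_tk_t^\top$ and $F_t=-\int_0^tb_sr_s\,\mathrm ds$ gives the equation for $c$ in Step 2. There $r_t=\langle k_t,W_t\rangle$, where $W$ is the continuous version of the Wiener integral $\int_0^\cdot b_s\,\mathrm dy_s$. Thus $c$ and $a$ are almost surely equal to measurable functions of $y$.

**Exchanging integrals** The map $h\mapsto\langle h,\varphi\rangle$ is bounded and linear into $L^2(\mathbb P)$, so it commutes with time integrals. Given $\alpha=1$, Equation (4) yields

$$
\mathbb E[g_t^2]=\langle k_t,H_tk_t\rangle\le\|b_t\|^2/\lambda .
$$

Hence $g_t$ and $a_t=g_t-\langle b_t,\varphi\rangle$ are square integrable over time and the probability space. This justifies each use of Fubini's theorem in Step 1. In Step 3 the integrand is nonnegative.

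**The derivatives in (6)** The path $H_t-H_0$ is absolutely continuous in trace norm, with derivative $b_tb_t^\top$. The first formula, in trace norm, follows from

$$
H_t^{-1}-H_s^{-1}=-H_t^{-1}(H_t-H_s)H_s^{-1}.
$$

For the second, let $s\le t$ and $T=H_s^{-1/2}(H_t-H_s)H_s^{-1/2}$, which is positive semidefinite. The determinant is multiplicative on trace class perturbations of the identity (Simon, 2005, Chapter 3), so

$$
\log\det(H_t/\lambda)-\log\det(H_s/\lambda)=\log\det(I+T).
$$

Summing over eigenvalues shows that the right side is nonnegative and lies between $\operatorname{tr}T-\frac12(\operatorname{tr}T)^2$ and $\operatorname{tr}T=\int_s^t\langle b_u,H_s^{-1}b_u\rangle\,\mathrm du$. This gives both absolute continuity and the stated derivative.
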